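\documentclass[reprint,amsmath,amssymb,aps,pra,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{A nearly tight quantum lower bound for black-box iterations\\ of A-optimal projection type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many iterative algorithms update the coordinates of a vector separately and then normalize the vector. Pan \emph{et al}. [Phys. Rev. A 102, 052402 (2020)] ran such an iteration for A-optimal projection (AOP) in the computational basis, at a cost quadratic in the number of iterations $s$, and suggested the method for other iterations. We determine how far this method can be improved when the update rule is a black box. Let loading a coordinate cost $G$, let an update cost $1$, and let $\delta\le1/500$ be the precision required of the normalization constants. For vectors with $\Omega(\delta^{-2}\log s)$ coordinates, every quantum algorithm has worst-case cost $\Omega((G+s)\min\{s/(\delta\sqrt{\log(1/\delta)}),\delta^{-2}\})$. This holds with unlimited memory, and even for stable iterations, in which errors do not accumulate. Up to logarithmic factors, the method of Pan \emph{et al}. is therefore optimal for $s\le1/\delta$, and classical sampling of the constants is optimal for stable iterations with $s\ge1/\delta$. If the feedback through the constants is also contractive, the optimal cost falls to $\widetilde\Theta((G+s)\min\{\sqrt s/\delta,\delta^{-2}\})$. The lower bounds do not apply to algorithms that exploit the explicit AOP formula.
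\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms can apply certain linear maps to high-dimensional vectors very efficiently \cite{HHL}, and this has led to quantum algorithms for machine learning tasks such as dimensionality reduction \cite{LMR}. Nonlinear iterations are more difficult. If each iterate is stored in amplitudes and several copies of it are spent on the next one, the cost grows exponentially with the number of iterations $s$.

A-optimal projection (AOP), a dimensionality reduction method of He \emph{et al}. \cite{He}, illustrates this difficulty. Duan \emph{et al}. \cite{Duan} gave a quantum version of its iteration. Pan \emph{et al}. \cite{Pan} found the cost of that version to be exponential in $s$, and reduced the dependence to $s^2$. They keep the coordinates in the computational basis and obtain each normalization constant by amplitude estimation \cite{BHMT}. There are $s$ estimations, and each one reruns the iteration from the beginning, so we call their method the \emph{restart algorithm}. It needs only to evaluate the update rule, and its authors proposed it as a route to speedups for other iterative algorithms. The same quadratic cost appears in Miyamoto's algorithm for McKean--Vlasov equations \cite{Miy}, where it cancels the quantum speedup for the Euler scheme.

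It is not obvious that either factor of $s$ is necessary. One mean requires $\Theta(1/\delta)$ queries at precision $\delta$ \cite{NW}, but a fixed list of $s$ means can be estimated with only $\widetilde O(\sqrt s/\delta)$ state preparations, which is optimal at high precision \cite{vA,Hug,CHJ}. Cornelissen and Jerbi \cite{CJ} proved lower bounds for fixed lists of rewards in multistep processes. Bounds for fixed lists cannot show that the $s$ estimations must be paid for separately. The lower bounds for adaptively chosen means in Refs.~\cite{SU,HLHP} concern samples or copies, not coherent access. Similarly, a single black-box trajectory cannot be shortened \cite{Ozh,CFHL}, but this does not prevent an algorithm from storing intermediate states and reusing them in many estimations. We know of no earlier lower bound for this problem that is quadratic in $s$.

In this paper, we prove that both factors are necessary, up to logarithms, when the update rule is a black box, $s\le1/\delta$, and the number of coordinates is large. We also find what can be saved under further assumptions on the iteration. The results are collected in TABLE~\ref{tab}. As a by-product, estimating $s\le1/\epsilon$ adaptively chosen expectation values to precision $\epsilon$ takes $\Omega(s/(\epsilon\sqrt{\log(1/\epsilon)}))$ calls to a state-preparation unitary. Thus the square-root saving of Refs.~\cite{Hug,CHJ} does not survive adaptivity.

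\begin{table}[h]
\caption{\label{tab}Optimal cost of a black-box normalized iteration with $\Omega(\delta^{-2}\log s)$ coordinates, up to factors polylogarithmic in $s$ and $1/\delta$. Loading costs $G$ and an update costs $1$. The classes are defined in Sec.~\ref{sec:model}.}
\begin{ruledtabular}
\begin{tabular}{llll}
Instances & Range & Cost & Attained by\\ \hline
All, or stable & $s\le\delta^{-1}$ & $(G+s)s/\delta$ & restart algorithm\\
Stable & $s\ge\delta^{-1}$ & $(G+s)/\delta^2$ & classical sampling\\
Stable and contractive & $s\le\delta^{-2}$ & $(G+s)\sqrt s/\delta$ & simultaneous estimation\\
Stable and contractive & $s\ge\delta^{-2}$ & $(G+s)/\delta^2$ & classical sampling
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:review} recalls the AOP iteration, defines its black-box version and gives the upper bounds. Section~\ref{sec:lower} constructs the hard instances and derives the lower bounds. Their scope is discussed in Sec.~\ref{sec:disc}, and Sec.~\ref{sec:con} concludes. The longer proofs are in the appendices.

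\section{Review of the AOP iteration and the restart algorithm}
\label{sec:review}

\subsection{Review of the AOP iteration}

Let $\sigma_0,\dots,\sigma_{k-1}$ be the leading singular values of the regularized data matrix, let $\kappa$ be its condition number, and let $\lambda_2>0$. In Refs.~\cite{Duan,Pan}, the singular values of the projection matrix start at $\beta_j^{(0)}=1/\sqrt k$ and obey
\begin{equation}\label{eq:aop}
\beta_j^{(i)}\propto\beta_j^{(i-1)}+\frac{\lambda_2}{\sigma_j^2\beta_j^{(i-1)}},\qquad\sum_j(\beta_j^{(i)})^2=1 .
\end{equation}
Write $\gamma_j^{(i)}$ for the values before normalization, scaled to lie in $[0,1]$. Then $\sqrt k\,\beta_j^{(i)}=\gamma_j^{(i)}/c^{(i)}$, where
\begin{equation}\label{eq:scalar}
\gamma_j^{(0)}=1,\qquad\gamma_j^{(i)}=F\big(\sigma_j,\gamma_j^{(i-1)}/c^{(i-1)}\big),\qquad c^{(i)}=\Big(\frac1k\sum_j(\gamma_j^{(i)})^2\Big)^{1/2},
\end{equation}
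and $F(\sigma,u)\propto u+\lambda_2k/(\sigma^2u)$. Our $c^{(i)}$ is the quantity called $\sin\theta$ in Ref.~\cite{Pan}. It is shown there to be $\Omega(\kappa^{-2})$, and it is estimated to relative error $\epsilon$.

\subsection{The black-box problem}
\label{sec:model}

Fix $K\ge4$ and $0<\epsilon\le1/10$, and put $\delta=\epsilon/K$. The parameter $K$ corresponds to $\kappa^2$ above. Estimated constants are stored on the grid $\mathcal C=\{1/M,2/M,\dots,1\}$, where $M$ is the power of two in $[16/\delta,32/\delta)$.

Each coordinate $j\in\{0,\dots,k-1\}$ has a register with values in a set $\mathcal Y$ of bit strings. A known function $g:\mathcal Y\to[0,1]$ gives its amplitude. An instance consists of a \emph{loading oracle} $j\mapsto y_j^{(0)}$, of cost $G\ge1$, and an \emph{update oracle} $f:\mathcal Y\times\mathcal C\to\mathcal Y$, of cost $1$. Each oracle adds its value bitwise to an answer register, and may be controlled and queried in superposition. An algorithm is a quantum circuit whose other gates and qubits are free. In AOP, loading is the phase estimation that produces $\sigma_j$.

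Any sequence $\hat c=(\hat c^{(1)},\dots,\hat c^{(s-1)})\in\mathcal C^{s-1}$, with $\hat c^{(0)}=1$, defines a \emph{run}:
\begin{equation}\label{eq:run}
y_j^{(i)}=f\big(y_j^{(i-1)},\hat c^{(i-1)}\big),\qquad c^{(i)}=\Big(\frac1k\sum_jg(y_j^{(i)})^2\Big)^{1/2},\qquad1\le i\le s .
\end{equation}
The constant $\hat c^{(i)}$ is \emph{accurate} if $|\hat c^{(i)}-c^{(i)}|\le\epsilon c^{(i)}$, and a run is accurate if all its constants are. We are promised that $c^{(i)}\ge1/K$ whenever $\hat c^{(1)},\dots,\hat c^{(i-1)}$ are accurate. Hence additive error $\delta$ suffices at each step, and every accurate initial segment extends to an accurate run.

The task is to output a state within trace distance $1/10$ of some mixture of the final states
\begin{equation}\label{eq:final}
\frac1{\sqrt k\,c^{(s)}}\sum_jg(y_j^{(s)})\ket j
\end{equation}
of accurate runs. We distinguish three kinds of instances.
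\begin{enumerate}
\item An instance is \emph{stable} if, for all $i,j$, the values of $g(y_j^{(i)})$ in any two accurate runs agree within a factor $1+\epsilon/4$.
\item It is \emph{contractive} if the map $c(\hat c)=(c^{(1)},\dots,c^{(s-1)})$ satisfies $\|c(\hat c)-c(\hat c')\|_\infty\le\frac12\|\hat c-\hat c'\|_\infty$ for all $\hat c,\hat c'$.
\item It is \emph{scalar} if it has the form (\ref{eq:scalar}) for some $F$. That is, $y=(\sigma,\gamma)$, $g(y)=\gamma$, $y_j^{(0)}=(\sigma_j,1)$ and $f(y,\hat c)=(\sigma,F(\sigma,\gamma/\hat c))$.
\end{enumerate}

\subsection{Complexity of the restart algorithm and two alternatives}

\begin{theorem}\label{th:upper}
For $s\ge3$, the problem can be solved at cost
\begin{enumerate}
\item[(a)] $O((G+s)s\delta^{-1}\log s)$ on all instances;
\item[(b)] $O((G+s)\delta^{-2}\log s)$ on stable instances;
\item[(c)] $(G+s)\sqrt s\,\delta^{-1}\,\mathrm{polylog}(s/\delta)$ on contractive instances.
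\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (a) is the restart algorithm. Its quadratic term is $s^2K/\epsilon$, while Ref.~\cite{Pan} states $s^2\kappa^4/\epsilon$. The difference arises because we compute the constants once, instead of in every round of the final amplitude amplification. Part (b) is the classical particle method \cite{BT}. Part (c) combines Picard iteration, which is used classically for mean-field equations \cite{STT}, with the estimator of Ref.~\cite{CHJ}.

\section{A lower bound for normalized iterations}
\label{sec:lower}

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $s\ge3$ and $\delta\le1/500$, and let $k\ge C_0\delta^{-2}\log s$ be even.
\begin{enumerate}
\item[(a)] Every quantum algorithm that solves all stable instances has cost
\[
\Omega\Big((G+s)\min\Big\{\frac{s}{\delta\sqrt{\log(1/\delta)}},\frac1{\delta^2}\Big\}\Big).
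\]
\item[(b)] Every quantum algorithm that solves all instances that are both stable and contractive has cost
\[
\Omega\Big((G+s)\min\Big\{\frac{\sqrt s}{\delta},\frac1{\delta^2}\Big\}\Big).
\]
\end{enumerate}
Both bounds hold even for scalar instances with registers of $O(\log(ksG))$ bits.
\end{theorem}

\subsection{The hard instances}
\label{sec:hard}

In our instances, successive normalization constants spell out a hidden path, and each piece of the path determines which averages come next. The data being averaged lie at the end of a long chain of keys. The construction has integer parameters $m,d,b\ge1$ and $h\ge0$.

1. \emph{The hidden path.} Choose independent uniformly random functions $x_1,\dots,x_m:\{0,1\}^d\to\{0,1\}^d$. Set $a_0=0^d$ and $a_l=x_l(a_{l-1})$, and let $\chi(x)$ be the parity of the bits of $a_m$. A \emph{position} is a triple $v=(l,a,e)$ with $1\le l\le m$, $a\in\{0,1\}^d$ and $1\le e\le d$. Let $V$ be the set of positions, and let $x_v$ be bit $e$ of $x_l(a)$. The $md$ positions $(l,a_{l-1},e)$ are \emph{on the path}.

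2. \emph{The samples.} Put
\begin{equation}
\alpha_0=\frac2K(1-3\epsilon),\qquad\alpha_1=\frac2K(1+3\epsilon),\qquad\Delta=\arcsin\alpha_1-\arcsin\alpha_0 .
\end{equation}
Since $\alpha_1\le0.65$, we have $12\delta\le\Delta\le16\delta$. For each $j$, independently draw $z_j\in\{0,1\}^V$ with independent bits and $\Pr[z_j(v)=1]=\alpha_{x_v}^2$.

3. \emph{The locked table.} For each $j$, choose independent uniform keys $w_{j,0},\dots,w_{j,h}\in\{0,1\}^b$, and write $w_{j,h+1}=z_j$. The table admits two kinds of queries.
\begin{itemize}
\item A query at level $0$ has address $j$ and cost $G$. It applies a unitary that depends on $w_{j,0}$.
\item A query at level $r\in\{1,\dots,h+1\}$ has address $(j,r,w)$ and cost $1$. If $w=w_{j,r-1}$, it applies a unitary that depends on $w_{j,r}$. Otherwise it does nothing.
\end{itemize}
The algorithm chooses these unitaries, which act on its registers other than the address. Addresses may be in superposition.

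4. \emph{The iteration.} Suppose $h+md<s$. A register holds the index $j$, the step number, a key, a record of decoded bits, and a flag in $\{0,1\}$. The amplitude $g$ is the flag. Loading returns index $j$, step $0$, key $w_{j,0}$, an empty record and flag $1$. Step $i$ acts as follows.
\begin{enumerate}
\item[(i)] If $i\le h$, it replaces the key $w_{j,i-1}$ by $w_{j,i}$ and sets the flag to $1$.
\item[(ii)] If $i=h+(l-1)d+e$ with $1\le l\le m$ and $1\le e\le d$, it checks the key $w_{j,h}$ and sets the flag to $z_j(l,a,e)$. Here $a$ is the $(l-1)$th group of $d$ bits in the record, or $0^d$ if $l=1$.
\item[(iii)] If $i>h+md$, it sets the flag to $1$ exactly when $j\bmod2$ equals the parity of the $m$th group.
\end{enumerate}
A step that follows a step of type (ii) first appends one bit to the record, equal to $1$ exactly when $\hat c^{(i-1)}>2/K$. If a supplied key is wrong, the new key in (i) or the flag in (ii) is set to zero. Malformed registers are returned unchanged.

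A call to either oracle can be implemented with one query to the locked table, of the same cost. Only the last two groups of the record need to be stored. For $m=1$, a running parity is enough.

\subsection{The complexity of the hard instances}

We first replace the table by an oracle that prepares one sample coherently. Define
\begin{equation}
\ket{\phi_u}=\sqrt{1-\alpha_u^2}\ket0+\alpha_u\ket1,\qquad\ket{\psi_x}=\bigotimes_{v\in V}\ket{\phi_{x_v}},
\end{equation}
so that $\langle\phi_0|\phi_1\rangle=\cos\Delta$. A \emph{query register} consists of $|V|$ qubits and a three-valued marker. One value of the marker indicates a sample, and is understood in $\ket{\psi_x}$. The other two, with all qubits zero, define an empty state $\ket\bot$ and an idle state $\ket\star$. The oracle has a private counter $p\in\{0,\dots,n\}$, initially $0$. Let
\begin{equation}\label{eq:L}
L=\sum_{p=1}^{n}\ket{p}\bra{p-1}\otimes\ket{\psi_x}\bra\bot,\qquad\Gamma=L-L^\dagger .
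\end{equation}
A \emph{rotation algorithm} of duration $T$ and capacity $n$ starts in a state independent of $x$ and evolves by $d\Psi/dt=\Gamma\Psi$ for time $T$. At fixed times it applies unitaries that are independent of $x$. Neither these unitaries nor its final measurement act on the counter. This is a variant of the fractional-query model \cite{CGMSY}.

The first lemma says that a unit of cost buys only about $1/(G+h)$ of a state preparation, whatever the algorithm stores.

\begin{lemma}\label{lem:keys}
Consider an algorithm of cost $Q$ for the locked table, with $2^{b/2}\ge800Q$. There is a rotation algorithm of duration $T=\pi Q/(G+h)$ and capacity $\lceil2T\rceil+8$ with the following property. For every $x$, its output distribution is within total variation distance $1/50$ of that of the original algorithm, averaged over the keys and samples.
\end{lemma}

The second lemma says that the pieces of the path must be learned one after another.

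\begin{lemma}\label{lem:path}
Let $\tau=\sqrt d/(20\Delta)$. Suppose $d\Delta^2\le1$, $n\Delta^2\le1/20$ and $T\le m\tau$. If a rotation algorithm of duration $T$ and capacity $n$ outputs $\chi(x)$ with probability $P$ for uniformly random $x$, then
\[
2P-1\le0.62^d+2(m-1)Te^{-d/8}.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:keys} and~\ref{app:path}. Together they give the following bound.

\begin{theorem}\label{th:table}
Suppose $\Delta\le1/30$ and $d\Delta^2\le1$. Suppose also that either $m=1$, or both $m\le\lceil1/\Delta\rceil$ and $d\ge24\ln(1/\Delta)$. Put
\[
Q_*=\frac{G+h}{\pi}\min\Big\{\frac{m\sqrt d}{20\Delta},\frac1{50\Delta^2}\Big\}.
\]
If $2^{b/2}\ge800Q_*$, an algorithm of cost at most $Q_*$ for the locked table outputs $\chi(x)$ with probability at most $0.85$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:keys} gives $T\le\min\{m\tau,1/(50\Delta^2)\}$ and $n\Delta^2\le1/25+9\Delta^2\le1/20$, so Lemma~\ref{lem:path} applies. Its second term vanishes for $m=1$. Otherwise that term is at most $2\Delta^{-1}(50\Delta^2)^{-1}\Delta^3=0.04$. The success probability is therefore at most $(1+0.62+0.04)/2+0.02=0.85$.
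\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $h=\lfloor s/3\rfloor$. We will choose $md\le h$, so that $h+md<s$. Note that $\Delta\le16\delta<1/30$.

Call the table \emph{good} if, at every position $v$ on the path, $(k^{-1}\sum_jz_j(v))^{1/2}$ lies between $(1-\epsilon/2)\alpha_{x_v}$ and $(1+\epsilon/2)\alpha_{x_v}$. Since $\alpha_0\ge1.4/K$, the Chernoff bound shows that this fails with probability at most $2se^{-k\delta^2/12}$. For large $C_0$ this is at most $0.01$.

Consider an accurate run on a good table. We claim that each decoded bit is the corresponding bit of the path. Suppose the earlier bits are correct. Then the next step of type (ii) reads a position $v$ on the path, so $|c^{(i)}/\alpha_{x_v}-1|\le\epsilon$. Hence $\hat c^{(i)}/\alpha_{x_v}$ lies between $(1-\epsilon)^2$ and $(1+\epsilon)^2$. For $\epsilon\le1/10$,
\begin{equation}\label{eq:decode}
(1-3\epsilon)(1+\epsilon)^2<1<(1+3\epsilon)(1-\epsilon)^2 ,
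\end{equation}
so the comparison with $2/K$ returns $x_v$. This proves the claim by induction.

All accurate runs therefore have the same registers, and the instance is stable. The norm $c^{(i)}$ is $1$ in steps of type (i), at least $0.9\alpha_0>1/K$ in type (ii), and $1/\sqrt2$ in type (iii), so the promise holds. The final state is supported on indices $j\equiv\chi(x)\pmod2$. Measuring the output of a correct algorithm thus yields $\chi(x)$ with probability at least $0.99\cdot0.9>0.85$. By Theorem~\ref{th:table}, its cost exceeds $Q_*$ for any admissible $m,d,b$.

For (b), take $m=1$ and $d=\min\{h,\lfloor\Delta^{-2}\rfloor\}$. The positions read do not depend on $\hat c$. Hence $c(\hat c)$ is constant and the instance is contractive. Moreover, $Q_*=\Omega((G+s)\min\{\sqrt s/\delta,\delta^{-2}\})$.

For (a), take $d=\lceil24\ln(1/\Delta)\rceil$, which satisfies $d\Delta^2\le1$. If $h<d$, then $s=O(\log(1/\delta))$ and (a) follows from (b). Otherwise take $m=\min\{\lfloor h/d\rfloor,\lceil1/\Delta\rceil\}$. Then $m\sqrt d\ge\min\{h/(2\sqrt d),1/\Delta\}$, which gives the stated bound.

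In both cases $b=O(\log((G+s)/\delta))$ suffices, so the registers have $O(\log(ksG))$ bits. Appendix~\ref{app:scalar} converts these instances into scalar ones.
\end{proof}

\subsection{Adaptively chosen expectation values}

\begin{corollary}
Let $s\ge3$ and $\epsilon\le1/125$. A procedure has controlled access to $U$ and $U^\dagger$, where $U$ prepares an unknown state on sufficiently many qubits. It receives $s$ projectors that are diagonal in the computational basis, each chosen after its previous answer. If it returns all $s$ expectation values within $\epsilon$ with probability at least $9/10$, then in the worst case it makes
\[
\Omega\big(\min\{s/(\epsilon\sqrt{\log(1/\epsilon)}),\epsilon^{-2}\}\big)
\]
calls to $U$ and $U^\dagger$.
\end{corollary}

\begin{proof}
Take $K=4$, and choose $k,m,d$ as in the proof of Theorem~\ref{th:main}(a). Use a locked table with $h=0$ and $G=1$. A unitary that prepares $k^{-1/2}\sum_j\ket j\ket{z_j}$ has cost $3$: load the key, read the sample and unload the key. On a good table, $k^{-1}\sum_jz_j(v)$ is below $1/4-\epsilon$ at path positions with $x_v=0$, and above $1/4+\epsilon$ at those with $x_v=1$. So $md\le s$ adaptive questions reveal the path with probability at least $0.99\cdot0.9$, and Theorem~\ref{th:table} applies.
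\end{proof}

\section{Discussion}
\label{sec:disc}

The cost of the restart algorithm has a loading term $Gs/\delta$ and an update term $s^2/\delta$. For $s\le1/\delta$, Theorem~\ref{th:main} shows that neither can be reduced by more than logarithmic factors. The obstruction is not the growth of numerical errors, since all accurate runs of our instances coincide. It is also not a shortage of memory, since qubits are free in our model.

The theorem has two restrictions. First, it concerns algorithms that use the update rule only by evaluating it. The particular rule (\ref{eq:aop}) has more structure; for example, its positive fixed point is $\beta_j\propto1/\sigma_j$. We prove no lower bound against algorithms that use this structure. Our hard rules are discontinuous, so they also leave room for faster algorithms for smooth rules.

Second, we need $k=\Omega(\delta^{-2}\log s)$. Some condition on $k$ is necessary, because all coordinates can be computed at cost $(G+s)k$. We have not determined the complexity for smaller $k$, or the exact logarithmic factors.

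\section{Conclusion}
\label{sec:con}

For black-box normalized iterations with many coordinates, the quadratic dependence on $s$ obtained by Pan \emph{et al}. is optimal up to logarithmic factors when $s\le1/\delta$. For longer stable iterations, estimating the constants quantumly gains at most logarithmic factors over sampling them classically. A polynomial improvement in these regimes must use more information about the update rule. Contractive feedback is one such property, and it lowers the optimal exponent of $s$ at high precision from $2$ to $3/2$.

\appendix

\section{The upper bounds}
\label{app:upper}

Given $\hat c$, all the registers $y_j^{(0)},\dots,y_j^{(s)}$ can be computed and uncomputed coherently at cost $O(G+s)$. A rotation controlled by $g(y_j^{(i)})$, applied to the uniform superposition over $j$, marks a component of norm $c^{(i)}$. If the run is accurate, $O(K)$ rounds of amplitude amplification \cite{BHMT} produce the state (\ref{eq:final}) with probability at least $19/20$. It remains to find an accurate run with probability at least $19/20$.

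(a) Amplitude estimation \cite{BHMT}, followed by taking a median, gives $c^{(i)}$ within $\delta/2$ using $O(\delta^{-1}\log s)$ preparations, with failure probability at most $1/(20s)$. Do this for $i=1,\dots,s-1$ in turn, and round each result to $\mathcal C$.

(b) Draw $O(\delta^{-2}\log s)$ independent uniform indices and advance their registers one step at a time. Take $\hat c^{(i)}$ to be the root mean square of their amplitudes, rounded to $\mathcal C$.

For the analysis, fix one accurate run as a reference. By the Chernoff bound, with probability at least $19/20$ its sampled and true norms agree within a factor $1+\epsilon/4$ at every step. Suppose our first $i-1$ constants are accurate. Stability applies both to the sampled norm and to the true norm, so these agree in our run within a factor $(1+\epsilon/4)^3\le1+0.8\epsilon$. Rounding adds at most $\delta/16\le\epsilon c^{(i)}/16$. Thus $\hat c^{(i)}$ is accurate.

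(c) We use Theorem 3.4 of Ref.~\cite{CHJ} in the following form. If a random vector in $\mathbb R^{s-1}$ has covariance matrix of trace at most $s$, its mean can be estimated within $\eta$ in the maximum norm, with failure probability $\zeta$, using $\sqrt s\,\eta^{-1}\mathrm{polylog}(s/(\eta\zeta))$ coherent evaluations.

Fix any $\hat c$. We first estimate $c(\hat c)$. Maintain positive bounds $u_i\ge c^{(i)}$, initially $1$. For uniform $j$, each variable $g(y_j^{(i)})^2/u_i$ has second moment at most $1$. Estimate all their means within $\eta=\delta/32$, obtaining $\mu_i$, and put $u_i'=\sqrt{u_i(\mu_i+2\eta)}$. Then
\[
(c^{(i)})^2<(u_i')^2\le(c^{(i)})^2+3\eta u_i\le\Big(c^{(i)}+\frac{3\eta}2+\frac{u_i-c^{(i)}}2\Big)^2 .
\]
After $O(\log(1/\delta))$ repetitions, $u_i-c^{(i)}\le4\eta$. Rounding gives $\hat c'\in\mathcal C^{s-1}$ with $\|\hat c'-c(\hat c)\|_\infty\le\delta/4$. Contractivity now implies
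\[
\|\hat c'-c(\hat c')\|_\infty\le\frac\delta4+\frac12\|\hat c-\hat c'\|_\infty\le\frac{3\delta}8+\frac12\|\hat c-c(\hat c)\|_\infty .
\]
Replace $\hat c$ by $\hat c'$ and repeat $O(\log(1/\delta))$ times. Then $\|\hat c-c(\hat c)\|_\infty\le\delta$, and the run is accurate by induction on $i$. Taking $\zeta$ of order $1/\log^2(1/\delta)$ completes the proof.

\section{Removing the keys: proof of Lemma~\ref{lem:keys}}
\label{app:keys}

We use the following form of Duhamel's formula here and in Appendix~\ref{app:path}. Let $\Psi$ and $\Psi'$ evolve under anti-Hermitian generators $\Gamma(t)$ and $\Gamma'(t)$, interrupted by the same unitaries. If an isometry $E$ commutes with those unitaries and $\Psi'(0)=E\Psi(0)$, then
\begin{equation}\label{eq:duhamel}
\|\Psi'(T)-E\Psi(T)\|\le\int_0^T\|(\Gamma'E-E\Gamma)\Psi(t)\|\,dt .
\end{equation}

1. \emph{Purification.} Fix $x$. As in the recording method \cite{Zha}, we keep the table in hidden quantum registers. Each key register starts in the uniform superposition, and each sample register starts in $\ket{\psi_x}$. Queries use these registers only as controls in the computational basis, so the output distribution is the one averaged over random tables. We give each sample register the space of a query register, and let a query that reads it act trivially when it holds no sample.

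2. \emph{A change of basis.} For $0\le r\le h$, let $N_{j,r}$ project onto the states in which the key registers $w_{j,r},\dots,w_{j,h}$ are all in the uniform superposition. Thus $N_{j,0}\le\dots\le N_{j,h}$. Let $A_j=\ket{\psi_x}\bra\bot-\ket\bot\bra{\psi_x}$ act on sample register $j$. Define
\[
\theta_0=\frac{\pi G}{2(G+h)},\qquad\theta_1=\dots=\theta_h=\frac\pi{2(G+h)},\qquad W_{j,r}=\exp(-\theta_rN_{j,r}\otimes A_j),
\]
and put $W_{j,h+1}=I$. These unitaries commute. Their product $W$ acts only on hidden registers, so it commutes with the algorithm's own gates and its measurement.

Initially every $N_{j,r}$ has eigenvalue $1$. Since $\sum_r\theta_r=\pi/2$, the operator $W$ turns every initial $\ket{\psi_x}$ into $\ket\bot$. The transformed initial state is therefore independent of $x$.

3. \emph{The transformed query.} Let $O$ be a query operator at a fixed address with index $j$ and level $r$. We claim that
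\begin{equation}\label{eq:gauge}
\|WOW^\dagger-W_{j,r}OW_{j,r}^\dagger\|\le8\cdot2^{-b/2}.
\end{equation}
For $r=0$, every factor of $W$ other than $W_{j,0}$ commutes with $O$, and the difference is zero.

For $r\ge1$, we have $O-I=\proj w\otimes(X-I)$. Here the projector acts on the register $w_{j,r-1}$, and the unitary $X$ acts on the register $w_{j,r}$ and the algorithm's registers. Write $N=N_{j,r-1}$. The overlap of $\ket w$ with the uniform superposition is $2^{-b/2}$, so $(O-I)N$ and $N(O-I)$ have norm at most $2\cdot2^{-b/2}$. Hence
\[
\bar O=I+(I-N)(O-I)(I-N)
\]
is within $4\cdot2^{-b/2}$ of $O$.

Every factor of $W$ other than $W_{j,r}$ commutes with $\bar O$. This is clear for other indices $j'$. For $r'<r$ we have $N_{j,r'}(I-N)=0$, so $W_{j,r'}$ acts as the identity on both sides of $\bar O-I$. For $r<r'\le h$, the factor $W_{j,r'}$ commutes with $N$ and acts on registers that $O$ does not touch. Therefore $W\bar OW^\dagger=W_{j,r}\bar OW_{j,r}^\dagger$, and (\ref{eq:gauge}) follows. All these operators are block diagonal in the address, so the bound also holds for superposed addresses.

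4. \emph{The simulation.} The simulator holds all the hidden registers itself. It starts in the transformed initial state and replaces each query by $W_{j,r}OW_{j,r}^\dagger$, controlled by the address. The operator $O$ is independent of $x$.

To apply $W_{j,r}^\dagger$, the simulator swaps sample register $j$ with a query register in state $\ket\star$, controlled by the address and by $N_{j,r}$. It lets the generator $\ket{\psi_x}\bra\bot-\ket\bot\bra{\psi_x}$ act for time $\theta_r$, and then undoes the swap. At level $h+1$ no swap is made. Conjugating by a sign change on $\ket\bot$ reverses the rotation and gives $W_{j,r}$.

A query of cost $G$ takes time $\pi G/(G+h)$, and a query of cost $1$ takes time $\pi/(G+h)$. The total duration is $T=\pi Q/(G+h)$. There are at most $Q$ queries, so by (\ref{eq:gauge}) the error in norm is at most $8Q2^{-b/2}\le1/100$.

5. \emph{The counter.} Consider how many of the sample and query registers have a marker that indicates a sample. This number starts at $0$. It increases by one under $\ket{\psi_x}\bra\bot$, decreases by one under the adjoint, and is preserved by every other operation of the simulator. Recording it in a private counter therefore leaves the output distribution unchanged. This gives a rotation algorithm with unbounded capacity.

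Let $\Psi$ be the state of the same algorithm with capacity $n$, and let $B=\sum_p2^p\proj p$. Then $B\Gamma B^{-1}=2L-L^\dagger/2$. Its Hermitian part is $\frac34(L+L^\dagger)$, which has norm at most $3/4$ because $\ket\bot$ and $\ket{\psi_x}$ are orthogonal. Thus $\|B\Psi(t)\|\le e^{3t/4}$, and the component with $p=n$ has norm at most $2^{-n}e^{3t/4}$.

On $\Psi$, the two generators differ only by the transition from $n$ to $n+1$. By (\ref{eq:duhamel}), the two final states differ by at most $\frac432^{-n}e^{3T/4}$. This is below $1/100$ for $n=\lceil2T\rceil+8$. Adding the two errors proves the lemma.

\section{Following the path: proof of Lemma~\ref{lem:path}}
\label{app:path}

For $a\in\{0,1\}^d$, let $\ket{\Phi_a}$ be the product of the states $\ket{\phi_u}$ over the $d$ bits $u$ of $a$, and let $\Pi_a=\proj{\Phi_a}$. We first bound what can be learned about one piece of the path. The proof uses an exponential weight, in the spirit of the multiplicative adversary method \cite{Spa}.

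\begin{lemma}\label{lem:one}
Suppose $d\Delta^2\le1$ and $n\Delta^2\le1/20$, and let $a$ be uniform. A process starts with $\ket{\Phi_a}^{\otimes n}$ and a state independent of $a$. It applies unitaries independent of $a$. For a total time of at most $\tau$, it also evolves under generators $\Pi_aL_0-L_0^\dagger\Pi_a$, where $\Pi_a$ acts on $d$ fixed qubits, $\|L_0\|\le1$, and $L_0$ is independent of $a$. Let $\Psi_a$ be the resulting state.

If $\{R_{a'}\}$ is a fixed family of mutually orthogonal projectors and $Y$ is a fixed observable with $\|Y\|\le1$, then
\[
\mathbb E_a\|R_a\Psi_a\|^2\le e^{-d/4},\qquad\big|\mathbb E_a(-1)^{|a|}\bra{\Psi_a}Y\ket{\Psi_a}\big|\le0.62^d ,
\]
where $|a|$ is the Hamming weight.
\end{lemma}

\begin{proof}
Let $\Psi=2^{-d/2}\sum_a\ket a\otimes\Psi_a$. On the new register define $D=D_1^{\otimes d}$, where $D_1=\proj++2\proj-$. Initially
\[
\|D\Psi\|^2=\Big(1+\frac32(1-\cos^n\Delta)\Big)^d\le e^{nd\Delta^2}\le e^{d/20}.
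\]
Unitaries independent of $a$ preserve this quantity.

Let $\Pi=\sum_a\proj a\otimes\Pi_a$ and $J=D\Pi D^{-1}$. During the remaining evolution, $D\Psi$ has generator $JL_0-L_0^\dagger J$. Adding its adjoint gives $(J-J^\dagger)L_0-L_0^\dagger(J-J^\dagger)$. Hence
\begin{equation}\label{eq:growth}
\frac d{dt}\|D\Psi\|^2\le2\|J-J^\dagger\|\,\|D\Psi\|^2 .
\end{equation}

The operator $J$ is a nonzero idempotent. Relative to its range and the orthogonal complement, any such operator has the form $\left(\begin{smallmatrix}I&S\\0&0\end{smallmatrix}\right)$, so
\begin{equation}\label{eq:idem}
\|J-J^\dagger\|^2=\|J\|^2-1 .
\end{equation}
Moreover $J=J_1^{\otimes d}$, where, with $P_u=\proj{\phi_u}$ and $Z$ the Pauli matrix,
\[
J_1=I\otimes\frac{P_0+P_1}2+D_1ZD_1^{-1}\otimes\frac{P_0-P_1}2 .
\]
We have $\|D_1ZD_1^{-1}-D_1^{-1}ZD_1\|=3/2$ and $\|P_0-P_1\|=\sin\Delta$. Thus $\|J_1-J_1^\dagger\|\le\Delta$. Applying (\ref{eq:idem}) to $J_1$ and then to $J$ gives
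\[
\|J-J^\dagger\|^2\le(1+\Delta^2)^d-1\le2d\Delta^2 .
\]
By (\ref{eq:growth}), at the end of the process $\|D\Psi\|^2\le\exp(d/20+2\tau\Delta\sqrt{2d})\le e^{d/5}$.

Since $\|D^{-1}\ket a\|^2=(5/8)^d$,
\[
\mathbb E_a\|R_a\Psi_a\|^2=\sum_a\|(\bra aD^{-1}\otimes R_a)D\Psi\|^2\le(5/8)^d\sum_a\|R_aD\Psi\|^2\le(5/8)^de^{d/5}\le e^{-d/4}.
\]
Since $\|D_1^{-1}ZD_1^{-1}\|=1/2$, the second quantity is
\[
|\bra\Psi Z^{\otimes d}\otimes Y\ket\Psi|\le2^{-d}\|D\Psi\|^2\le(e^{1/5}/2)^d\le0.62^d .\qedhere
\]
\end{proof}

We now prove Lemma~\ref{lem:path} by a hybrid argument \cite{BBBV}. We cannot simply erase the later pieces of the path from the oracle, because every copy of $\ket{\psi_x}$ carries information about all of them. Instead, we show that until the algorithm can locate a piece, the oracle gives it no more than $n$ copies of that piece. Serving an oracle from a stock of copies, and counting the copies handed out, follow ideas in Refs.~\cite{JLS,Zha2}. Here the stock serves only one hidden tensor factor in each layer.

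1. \emph{The hybrids.} Call the $d$ qubits $(q,a,\cdot)$ of the query register the \emph{block} $(q,a)$, and call all blocks with a given $q$ the \emph{layer} $q$. In $\ket{\psi_x}$, block $(q,a)$ holds $\ket{\Phi_{x_q(a)}}$. In particular, the \emph{path block} $(q,a_{q-1})$ holds $\ket{\Phi_{a_q}}$.

In hybrid $l\in\{0,\dots,m\}$, the oracle has a private tape for each layer $q\le l$. The tape has $n$ cells. Each cell holds either $d$ qubits or an orthogonal blank state $\ket\#$, and starts in $\ket{\Phi_{a_q}}$. Let
\[
S_{q,p}=\sum_{z\in\{0,1\}^d}\ket z_{\text{block }(q,a_{q-1})}\otimes\big(\ket\#\bra z\big)_{\text{cell }p\text{ of tape }q}
\]
move the contents of cell $p$ into the path block. In term $p$ of the operator $L$ in (\ref{eq:L}), and for every $q\le l$, replace the factor $\ket{\Phi_{a_q}}$ on the path block by
\[
\begin{cases}
S_{q,p}, & t<(q-1)\tau\quad\text{(layer $q$ is \emph{unchecked})},\\
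\Pi_{a_q}S_{q,p}, & t\ge(q-1)\tau\quad\text{(layer $q$ is \emph{checked})},
\end{cases}
\]
where $\Pi_{a_q}$ acts on the path block. The result $L^{[l]}(t)$ has norm at most $1$. Hybrid $l$ runs the algorithm with generator $\Gamma^{[l]}=L^{[l]}-L^{[l]\dagger}$. Write $\Psi^{[l]}(t)$ for its state. Hybrid $0$ is the original algorithm.

2. \emph{What hybrid $l$ reveals about $a_l$.} Let $l\ge1$. Fix $x_1,\dots,x_{l-1}$, which determine $a_{l-1}$. Then fix all other entries of $x$ except $x_l(a_{l-1})=a_l$, which remains uniform.

The initial state depends on $a_l$ only through the $n$ copies on tape $l$. The layers after $l$ have no tapes, so the oracle treats them without reference to the path. Before time $(l-1)\tau$, the generator is therefore independent of $a_l$. Afterwards $L^{[l]}=\Pi_{a_l}L_0$, where $L_0$ is the operator with layer $l$ unchecked and is independent of $a_l$. Hence Lemma~\ref{lem:one} applies to $\Psi^{[l]}(t)$ for every $t\le l\tau$.

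For $1\le l<m$, define projectors on layer $l+1$ of the query register by
\[
R_a=\big(I-\Pi_{x_{l+1}(a)}\big)_{(l+1,a)}\otimes\bigotimes_{a'\ne a}\big(\Pi_{x_{l+1}(a')}\big)_{(l+1,a')}.
\]
Thus $R_a$ detects that block $(l+1,a)$ is the only disturbed block of its layer. These projectors are mutually orthogonal, and the family depends only on $x_{l+1}$. Lemma~\ref{lem:one} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:guess}
\mathbb E_x\|R_{a_l}\Psi^{[l]}(t)\|\le e^{-d/8}\qquad(t\le l\tau).
\end{equation}

3. \emph{Comparing consecutive hybrids.} Fix $x$ and $0\le l<m$. Append tape $l+1$ by the isometry
\[
E=\sum_{p=0}^n\proj p\otimes\ket\#^{\otimes p}\ket{\Phi_{a_{l+1}}}^{\otimes(n-p)}.
\]
It commutes with all operators on the algorithm's registers, and $\Psi^{[l+1]}(0)=E\Psi^{[l]}(0)$. Let $\Pi'$ denote $\Pi_{a_{l+1}}$ on the path block $(l+1,a_l)$. On the range of $E$, the next cell always supplies $\ket{\Phi_{a_{l+1}}}$, and returning that state restores the tape. In formulas,
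\[
L^{[l+1]}E=EL^{[l]},\qquad L^{[l+1]\dagger}E\,\Pi'=EL^{[l]\dagger}.
\]
It follows that
\[
\Gamma^{[l+1]}E-E\Gamma^{[l]}=-L^{[l+1]\dagger}E(I-\Pi').
\]
For $t\ge l\tau$, layer $l+1$ is checked and the right side is zero. In particular, hybrids $0$ and $1$ have the same output.

For $t<l\tau$, the operator $L^{[l+1]\dagger}$ still projects every other block of layer $l+1$ onto its correct state. The right side therefore equals $-L^{[l+1]\dagger}ER_{a_l}$. By (\ref{eq:duhamel}) and (\ref{eq:guess}), for $1\le l<m$,
\begin{equation}\label{eq:step}
\mathbb E_x\|\Psi^{[l+1]}(T)-E\Psi^{[l]}(T)\|\le Te^{-d/8}.
\end{equation}

4. \emph{The output.} Let $Y$ be the $\pm1$ observable of the output bit, so that
\[
2P-1=\mathbb E_x(-1)^{\chi(x)}\bra{\Psi^{[0]}(T)}Y\ket{\Psi^{[0]}(T)}.
\]
By (\ref{eq:step}), passing to hybrid $m$ changes this quantity by at most $2(m-1)Te^{-d/8}$. Since $T\le m\tau$, step 2 and the second bound of Lemma~\ref{lem:one} show that its value in hybrid $m$ is at most $0.62^d$. This proves Lemma~\ref{lem:path}.

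\section{Scalar instances}
\label{app:scalar}

We store the register $y$ of Sec.~\ref{sec:hard} in the low-order digits of the amplitude. Let $\xi(y)\in(0,1)$ be the binary fraction whose digits are $y$ followed by a $1$. Define
\[
\gamma(y)=\begin{cases}1-\xi(y)M^{-2}, & g(y)=1,\\ M^{-2}\big(1-\xi(y)M^{-2}\big), & g(y)=0.\end{cases}
\]

The quotient $u=\gamma(y)/\hat c$ determines both $y$ and $\hat c\in\mathcal C$. It determines the flag, because $u>1/2$ in the first case and $u<1/M$ in the second. The open intervals $((1-M^{-2})/\hat c,\,1/\hat c)$ are disjoint, because distinct grid points differ by a factor of at least $1+1/M$. So $u$ then determines $\hat c$, and hence $\xi(y)$. No such quotient equals $1$.

Let $\sigma_j=\xi(y_j^{(0)})$. Define $F(\xi(y),1)=\gamma(f(y,1))$ and $F(\sigma,\gamma(y)/\hat c)=\gamma(f(y,\hat c))$, and let $F=0$ on all other arguments. For every sequence of constants, the scalar run has $\gamma_j^{(i)}=\gamma(y_j^{(i)})$ for $i\ge1$. Its registers have $O(\log(ksG))$ bits, and each of its oracles can be simulated with two calls to the original oracle.

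Each amplitude, and hence each norm, differs from the original by at most $M^{-2}\le\epsilon\alpha_0/2$. On a good table we therefore still have $|c^{(i)}/\alpha_{x_v}-1|\le\epsilon$, which is all that (\ref{eq:decode}) requires. Correct decoding, stability and the promise follow as before. For $m=1$, the norms of any two runs differ by at most $2M^{-2}\le1/(2M)$, while distinct sequences of constants differ by at least $1/M$. So that instance remains contractive.

Finally, the final state has weight at most $2M^{-4}$ on indices of the wrong parity. A correct algorithm still yields $\chi(x)$ with probability greater than $0.85$, so its cost exceeds $Q_*/2$. This completes the proof of Theorem~\ref{th:main}.

\end{document}
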